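# Self-organised memory in gated random networks: a proof and the sharp range of gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random recurrent network with switch-like gates can store continuous variables by freezing half of its neurons, which then stabilise the other half. Can and Krishnamurthy predicted from a static mean-field ansatz that this happens for gains $1<g\lessapprox3.27$ and fails at larger gains. We analyse the full time-dependent mean-field limit of their network rigorously. From Gaussian initial conditions of large amplitude, the network converges to a marginally stable memory state for every $0<g\le3.3$. After an arbitrarily weak pulse to the gates, measured relative to that amplitude, it does so for every $g<g_*\approx3.59$. This value is sharp: for $g\ge g_*$ the dynamics converge for no initial amplitude and no transient uniform gate input.

**Teaser.** Frozen stabilisation provably occurs, and saturation of the frozen neurons carries it beyond its predicted boundary.

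## I. Introduction

A network that remembers a continuous quantity needs a continuum of resting states. Ordinary random networks do not provide one: they relax to zero for gains $g<1$ and are chaotic for $g>1$ [1]. Krishnamurthy, Can and Schwab found that switch-like update gates produce marginally stable fixed-points over an interval of gains [2]; see [3] for a discrete-time analogue. Can and Krishnamurthy explained this by *frozen stabilisation* [4]. Neurons with closed gates supply a static random bias to the others, and sufficiently strong random input suppresses chaos [5].

For the gated recurrent network (gRNN) of [4], the predicted interval is $1<g\lessapprox3.27$. The calculation assumes that the network reaches a fixed-point, and that frozen and active neurons have the same distribution there. It is also noted in [4] that saturated frozen neurons would supply a larger bias, of variance $1/2$. Whether the dynamics can reach such a state is not addressed. We know of no earlier proof of convergence for this model in the predicted interval.

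The difficulty is that the frozen population changes with time. An arbitrarily small displacement opens some gates, and the released neurons then move at a speed that is not small. The Jacobian does not see this effect.

We control it by comparing the gate field with a Brownian motion. This proves convergence on an interval that strictly contains the predicted one, and identifies the exact gain at which convergence becomes impossible.

## II. Memory states in the gated network

### A. The model and its mean-field limit

Consider

$$\dot{\mathbf h}=\sigma_\alpha\big(W\mathbf h+b(t)\mathbf 1\big)\odot[-\mathbf h+J\phi(\mathbf h)],\qquad \sigma_\alpha(x)=\frac1{1+e^{-\alpha x}},\quad\phi(x)=\tanh(gx).\tag{1}$$

The entries of the $N\times N$ matrices $J,W$ are $\mathcal N(0,1/N)$, those of $\mathbf h(0)$ are $\mathcal N(0,R^2)$, and all are independent. The gate input $b$ is a step function with finitely many steps. The gRNN of [4] is the case $b=0$. An input is *transient* if it vanishes after some time, so a transient input only selects an initial condition for the gRNN.

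The dynamical mean-field theory (DMFT) for binary gates is

$$\dot h=\sigma(t)(-h+\eta),\qquad\sigma(t)=1\{z(t)+b(t)>0\},\qquad h(0)=R\xi .\tag{2}$$

Here $\xi\sim\mathcal N(0,1)$, $\eta$ and $z$ are independent. The last two are continuous centred Gaussian processes with

$$\mathbb E\,\eta(t)\eta(s)=C_\phi(t,s):=\mathbb E\,\phi(h(t))\phi(h(s)),\qquad\mathbb E\,z(t)z(s)=\mathbb E\,h(t)h(s).\tag{3}$$

**Proposition 1.** *Equations (2)–(3) have a solution, unique in law. If $f$ is Lipschitz or a quadratic polynomial, then*

$$\frac1N\sum_if\big(h_i(t_1),\dots,h_i(t_k)\big)\longrightarrow\mathbb E f\big(h(t_1),\dots,h(t_k)\big)$$

*in probability, as $N\to\infty$ and then $\alpha\to\infty$.*

All long-time statements below concern this limit.

### B. Marginal stability and its range of gains

For a standard Gaussian $Z$, put

$$\Phi(a)=\mathbb E\,\phi(\sqrt aZ)^2,\qquad\chi(a)=\mathbb E\,\phi'(\sqrt aZ)^2,\qquad S_k(\rho)=\mathbb E\operatorname{sech}^k(\rho Z).$$

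We say that the network *reaches a memory state* if the following hold.

- **(M1)** $h(t)$ converges almost surely and in $L^2$. The gate is eventually constant, and is eventually open with probability $1/2$.
- **(M2)** Given that the gate is eventually open, $h(\infty)\sim\mathcal N(0,\Delta)$ with $\frac12\chi(\Delta)<1$.
- **(M3)** With probability at least $1/10$, $h(t)=h(0)$ for all $t$.

Condition (M2) is the criterion for marginal stability in [2,4]. Condition (M3) says that an extensive number of real values are stored exactly.

Define $g_*$ by

$$\rho_*^2S_4(\rho_*)+S_2(\rho_*)=2,\qquad g_*=\sqrt{2/S_4(\rho_*)}.\tag{4}$$

Appendix D shows that $\rho_*$ is unique and that $3.58<g_*<3.60$.

**Theorem.** *There is an absolute constant $\beta_0>0$ such that the following hold.*

**(a)** *Let $0<g\le3.3$ and $b=0$. For all sufficiently large $R$, the network reaches a memory state.*

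**(b)** *Let $0<g<g_*$ and $0<\beta\le\beta_0$. There is $\ell=\ell(g,\beta)$ such that, for each $L>\ell$ and all sufficiently large $R$, the network with $b=\beta R\,1_{[0,t_1)}$ reaches a memory state for every $t_1\in[0,L]$ outside a set of measure at most $\ell$.*

**(c)** *Let $g\ge g_*$. For every $R>0$ and every transient $b$, $h(t)$ does not converge in $L^2$.*

Thus some choice of amplitude and transient input leads to a memory state if and only if $g<g_*$.

## III. Mechanism of self-organisation

Write $\|\cdot\|$ for the $L^2$ norm. A subscript $z$ denotes conditioning on the whole process $z$. Solving (2) gives

$$h=R\xi y+u,\qquad y(t)=e^{-\int_0^t\sigma},\qquad u(t)=\int_0^tK(t,s)\eta(s)\,ds,\qquad K(t,s)=\sigma(s)\frac{y(t)}{y(s)}.\tag{5}$$

The kernel satisfies $0\le K\le1$ and has mass $1-y(t)$. Given $z$, the process $u$ is centred Gaussian and independent of $\xi$, and $\|u(t)\|_z\le1-y(t)$. In particular $\|\dot h\|_z\le R+2$.

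By (3) we may realise the gate field as

$$z=Rx+\tilde z,$$

where $x,\tilde z$ are independent centred Gaussian processes with covariances $\mathbb E\,y(t)y(s)$ and $\mathbb E\,u(t)u(s)$. The variance $m(t)=\mathbb E\,y(t)^2$ of $x(t)$ is continuous and nonincreasing, with $m(0)=1$.

### A. Freezing

Call $[0,T]$ *$\varepsilon$-quiet* if $\mathbb P(\sup_{[0,T]}|\tilde z|\ge\varepsilon R)\le\varepsilon$.

**Proposition 2.** *There is an absolute $\beta_0>0$ such that, if $b\le\beta_0R$ and $[0,T]$ is $\beta_0$-quiet, then*

$$m(T)\ge\mathbb P(\text{the gate is closed throughout }[0,T])>1/10 .$$

The reason is a competition of exponents. While $m$ falls to a value $a$, a fraction at least of order $\sqrt a$ of the gates never opens. Those neurons alone contribute more than $a$ to $m$ if $a$ is small.

### B. Stabilisation

When $b(t)=0$, the bias supplied by the frozen population has variance

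$$B(t)=\mathbb E[\phi(h(t))^2;\,z(t)<0].$$

For $B>0$, let $\Delta(B)$ solve $\Delta=B+\frac12\Phi(\Delta)$. Appendix D constructs a nondecreasing function $B_c(g)\ge0$ such that

$$\chi(\Delta(B))<2\iff B>B_c(g),\qquad\quad B_c(g)<\tfrac12\iff g<g_* .\tag{6}$$

We measure motion on an interval $I$ by the 2-variation

$$V(f;I)=\sup_{t_0<\dots<t_n\in I}\Big(\sum_k\|f(t_{k+1})-f(t_k)\|^2\Big)^{1/2}.$$

It is a seminorm in $f$. Over adjacent intervals, $V$ is subadditive and $V^2$ is superadditive.

**Proposition 3.** *Let $B_0>B_c(g)$. There are $\delta,C>0$, depending only on $g$ and $B_0$, with the following property. Suppose that $R\ge2$, that $b=0$ on $I=[s,T]$, that $B(s)\ge B_0$, and that the gate changes on $I$ with probability at most $\delta$. Then $V(\eta;I)\le C\log R$.*

The bound does not depend on the length of $I$. Without a pulse, its hypothesis on $B$ comes from the next result.

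**Proposition 4.** *Let $0<g\le3.3$ and $b=0$. There are $B_0>B_c(g)$ and $\varepsilon,L,R_1>0$ such that, if $R\ge R_1$ and $[0,T]$ is $\varepsilon$-quiet, then $B(t)\ge B_0$ for $L\le t\le T$.*

### C. Proof of parts (a) and (b)

Appendix A proves the following bounds, for $I=[s,t]$ and any continuous centred Gaussian process $f$:

$$\mathbb E\sup_I|f-f(s)|\le2V(f;I),\qquad V(x;I)^2\le m(s)-m(t),\tag{7}$$

$$V(\tilde z;I)\le\min\{V(\eta;I)+2,\ 2|I|\},\qquad V(\eta;I)\le2g|I|+C_g .\tag{8}$$

We claim that for large $R$, with $C$ independent of $R$ and $T$,

$$V(\eta;[0,T])\le\sqrt R\quad\Longrightarrow\quad V(\eta;[0,T])\le C\log R .\tag{9}$$

Assume the left side. By (7), (8) and Markov's inequality, $[0,T]$ is $\varepsilon$-quiet for any prescribed $\varepsilon\le\beta_0$, once $R$ exceeds a threshold depending only on $\varepsilon$. Proposition 2 then gives $\operatorname{Var}z(t)\ge R^2/10$ on $[0,T]$. By (8) we may assume $T>L$, and the interval $[0,L]$ contributes only a constant.

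Suppose that $b=0$ on $[s,t]\subset[0,T]$ and that $m(s)-m(t)\le\kappa$. A gate change on this interval requires $|z(s)|\le(\kappa^{1/4}+2\varepsilon)R$, or $\sup|x-x(s)|>\kappa^{1/4}$, or $\sup|\tilde z|\ge\varepsilon R$. By (7),

$$\mathbb P(\text{the gate changes on }[s,t])\le5\kappa^{1/4}+7\varepsilon .\tag{10}$$

*Case (a).* Take $B_0,L$ from Proposition 4 and $\delta$ from Proposition 3. Choose $\kappa,\varepsilon$ so that Proposition 4 applies and (10) is at most $\delta$. Divide $[L,T]$ into at most $1+1/\kappa$ intervals, on each of which $m$ drops by at most $\kappa$. Proposition 3 applies to each of them, and (9) follows.

*Case (b).* Fix $B_0\in(B_c,\frac12)$, and take $\delta<\frac12-B_0$ small enough for Proposition 3. Choose $\kappa$ and then $\varepsilon$ so that (10) is at most $\delta$ and

$$2\sqrt\kappa\le\beta/4,\qquad e^{-\beta^2/(32\kappa)}<\kappa/3,\qquad\varepsilon\le\min\{\beta/4,\kappa/3\}.$$

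Let $q(t)=\mathbb E[y(t)^2;z(t)>-\beta R]$, computed with the input left on for ever. In that solution $\dot m=-2q$, so $q>\kappa/3$ on a set of measure at most $\ell:=3/(2\kappa)$. Take $t_1\le L$ outside this set. By uniqueness, switching off the input at $t_1$ does not alter the solution up to $t_1$.

Suppose that $m(t_1)-m(t)=\kappa$ for some $t\in[t_1,T]$. Only neurons that open after $t_1$ contribute to this drop. If $z(t_1)\le-\beta R$, opening requires $z$ to rise by $\beta R$. By (7) and Gaussian concentration,

$$\kappa\le q(t_1)+\varepsilon+\mathbb P\Big(\sup_{[t_1,t]}(x-x(t_1))\ge\beta/2\Big)\le\tfrac23\kappa+e^{-\beta^2/(32\kappa)}<\kappa .$$

This is impossible, so (10) applies to all of $[t_1,T]$. Since $y(t_1)\ge e^{-L}$, on this interval

$$B(t)\ge(\tfrac12-\delta)\,\Phi(R^2e^{-2L})\ge B_0$$

for large $R$. Proposition 3 gives (9).

*Conclusion in both cases.* The process $\eta$ is Lipschitz in $L^2$, so $T\mapsto V(\eta;[0,T])$ is continuous. Once $C\log R<\sqrt R$, (9) prevents it from reaching $\sqrt R$. Thus $\eta$, and by (7)–(8) also $z$, have finite 2-variation on $[0,\infty)$.

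By superadditivity, their variations on $[t,\infty)$ tend to zero. By (7), both converge almost surely and in $L^2$. By (3), $h$ converges in $L^2$.

The limit $z(\infty)$ is a nondegenerate centred Gaussian. If it is negative, $h$ is eventually constant. If it is positive, $h(t)\to\eta(\infty)$. This proves (M1).

The variance $\Delta$ of $\eta(\infty)$ satisfies $\Delta=B(\infty)+\frac12\Phi(\Delta)$ with $B(\infty)\ge B_0$, so (6) gives (M2). Proposition 2 with $T\to\infty$ gives (M3). ∎

## IV. The end of the marginally stable range

We now prove part (c). Let $F(a,a',c)=\mathbb E\,\phi(X)\phi(Y)$ for centred jointly Gaussian $X,Y$ with variances $a,a'$ and covariance $c$. Gaussian integration by parts gives $\partial_cF=\mathbb E\,\phi'(X)\phi'(Y)$.

Suppose that $g\ge g_*$ and that $h(t)$ converges in $L^2$. Then so does $\eta(t)$. Let $\Delta$ be the variance of $\eta(\infty)$, and let $A=\{\int_0^\infty\sigma=\infty\}$. Since $\mathbb E\,t^{-1}\int_0^t\sigma\to\frac12$, we have $\mathbb P(A)\ge\frac12$. By (5), $h(\infty)=\eta(\infty)$ on $A$.

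*The case $\Delta>0$.* Because $\phi^2<1$, we have $\Delta<\frac12+\frac12\Phi(\Delta)$. Hence $\Delta<\Delta(\frac12)$, and (6) gives $\chi(\Delta)>2$.

Construct a sequence of couplings of two copies $h,h'$ of the solution, with common $\xi$ and $z$. In coupling $0$, the fields $\eta,\eta'$ are independent. In coupling $n+1$ they are jointly Gaussian, independent of $(\xi,z)$, and have the second moments that $\phi(h),\phi(h')$ have in coupling $n$. By (3) the marginal laws are preserved.

Let $d_n(t)=\|\eta(t)-\eta'(t)\|^2$ in coupling $n$. Equation (5) gives $d_{n+1}(t)\le g^2\int_0^td_n$, so $d_n(t)\to0$ for each finite $t$. Moreover,

$$\sqrt{d_n(\infty)}\le\sqrt{d_n(t)}+2\|\eta(t)-\eta(\infty)\|,$$

so $d_n(\infty)\to0$. On the other hand $d_0(\infty)=2\Delta>0$, and restricting to $A$ gives

$$d_{n+1}(\infty)\ge F(\Delta,\Delta,\Delta)-F\big(\Delta,\Delta,\Delta-\tfrac12d_n(\infty)\big).$$

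The right side is positive and equals $(\frac12\chi(\Delta)+o(1))\,d_n(\infty)$. Since $\chi(\Delta)>2$, this is a contradiction.

*The case $\Delta=0$.* Now $h(t)\to0$ in $L^2$. As $g>3$, there is $a_0>0$ with $F(a,a',c)\ge9c$ whenever $a,a'\le a_0$ and $c\ge0$.

All the covariances involved are nonnegative (Appendix A). So the gate is open at any two given late times $r,r'$ with probability at least $1/4$. For large $t,s$, this probability stays above $1/5$ when we also require $\|h(t)\|_z^2,\|h(s)\|_z^2\le a_0$. Since $K(t,r)\ge\sigma(r)e^{r-t}$, there is $t_0$ such that

$$C_\phi(t,s)\ge\frac95\int_{t_0}^t\!\int_{t_0}^se^{r-t+r'-s}C_\phi(r,r')\,dr'dr\qquad(t,s\ge t_0).$$

The integral $\widehat C=\iint_{t,s\ge t_0}e^{-(t+s)/4}C_\phi(t,s)\,dt\,ds$ is positive and finite. It satisfies $\widehat C\ge\frac95\cdot\frac{16}{25}\widehat C$, which is impossible. ∎

## V. Long timescales at every gain

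Beyond $g_*$ the network keeps moving, but part of the memory survives for a very long time.

**Corollary.** *Let $b=0$ and let $R$ exceed an absolute constant. For every $g>0$, with probability at least $1/10$, $h(t)=h(0)$ for all $t\le\exp(\beta_0^2R^2/4)$.*

*Proof.* We have $\|\tilde z(t)\|\le1$. By (7)–(8), $\mathbb E\sup|\tilde z|\le5$ on each unit interval. Gaussian concentration gives

$$\mathbb P\Big(\sup_{[0,T]}|\tilde z|\ge\beta_0R\Big)\le(T+1)e^{-(\beta_0R-5)^2/2}.$$

Now apply Proposition 2. ∎

## VI. Discussion

The value $3.27$ is the stability boundary of states in which frozen and active neurons are identically distributed. The dynamics need not produce such states. Strong initial data leave many frozen neurons saturated, and the network then comes to rest at higher gains. The largest conceivable bias variance is $1/2$. A weak pulse brings the network arbitrarily close to it, which is why $g_*$ is sharp.

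The results have the following limits.

- For $3.3<g<g_*$ we have not shown that the pulse can be omitted. It clears a gap below the gate threshold and so excludes late cascades of gate openings.
- Convergence is proved only for large initial amplitudes.
- Time tends to infinity after $N$ and $\alpha$. We make no claim about infinite times or Jacobian spectra at fixed $N$.
- Part (c) does not cover initial states specially tailored to $J$ and $W$.

## VII. Materials and methods

**Gaussian inequalities.** We use three standard facts about continuous centred Gaussian processes on compact sets [6].

- *Slepian:* at equal variances, larger covariances increase the probability of staying below a given level.
- *Sudakov–Fernique:* smaller $L^2$ increments give a smaller expected supremum.
- *Concentration:* if all variances are at most $v$, the supremum exceeds its mean by $r$ with probability at most $e^{-r^2/2v}$.

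Controlling Gaussian paths through their variation in $L^2$ is also classical; see [7].

**Long-time analysis.** The scalar covariance argument in Appendix B adapts one used by Bolthausen for the TAP iteration [8]. The couplings in Section IV are a version of the two-replica stability test [5].

**Mean-field limit.** Appendix E derives the DMFT by time discretisation, a strategy used in [9]. It relies on the following case of [10, Theorem 5.4]. Suppose finitely many vectors are built from $\mathbf h(0)$ by polynomially bounded coordinatewise maps and by multiplication by $J$ or $W$. Then empirical averages of polynomially bounded functions of their coordinates converge almost surely. In the limit, $\mathbf h(0)$, the products with $J$ and the products with $W$ form three independent centred Gaussian families. The covariance of $J\mathbf v,J\mathbf v'$, or of $W\mathbf v,W\mathbf v'$, is $\lim\mathbf v\cdot\mathbf v'/N$.

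## References

1. H. Sompolinsky, A. Crisanti and H.-J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. 61, 259 (1988).
2. K. Krishnamurthy, T. Can and D. J. Schwab, *Theory of gating in recurrent neural networks*, Phys. Rev. X 12, 011011 (2022).
3. T. Can, K. Krishnamurthy and D. J. Schwab, *Gating creates slow modes and controls phase-space complexity in GRUs and LSTMs*, arXiv:2002.00025.
4. T. Can and K. Krishnamurthy, *Emergence of robust memory manifolds*, arXiv:2109.03879.
5. L. Molgedey, J. Schuchhardt and H. G. Schuster, *Suppressing chaos in neural networks by noise*, Phys. Rev. Lett. 69, 3717 (1992).
6. R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Chapter 2.
7. N. C. Jain and D. Monrad, *Gaussian measures in $B_p$*, Ann. Probab. 11, 46 (1983).
8. E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, arXiv:1201.2891.
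9. M. Celentano, C. Cheng and A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.
10. G. Yang, *Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes*, NeurIPS (2019), arXiv:1910.12478.

# Supplementary Materials

## Appendix A: Gaussian and variation estimates

**Monotonicity.** We have $F(a,a',0)=0$ and $0<\partial_cF\le\sqrt{\chi(a)\chi(a')}\le g^2$. If $c\ge0$, then $\partial_aF=\frac12\mathbb E\,\phi''(X)\phi(Y)\le0$, because $X\,\mathbb E[\phi(Y)\mid X]\ge0$. The function $\chi$ decreases strictly from $g^2$ to $0$.

**Positivity.** Given $z$, the covariance of $h(t),h(s)$ is

$$R^2y(t)y(s)+\iint K(t,r)K(s,r')C_\phi(r,r')\,dr\,dr'.$$

The negative part of $C_\phi$ therefore satisfies $C_\phi^-(t,s)\le g^2\int_0^t\int_0^sC_\phi^-$. Iterating gives $C_\phi\ge0$. So the conditional covariances of $h$, and the covariances of $z$, are nonnegative.

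**A Lipschitz bound.** If centred jointly Gaussian $X,Y$ have variances at least $D$, then

$$\|\phi(X)-\phi(Y)\|^2\le\chi(D)\|X-Y\|^2.\tag{A1}$$

To see this, let $r,r'$ be their standard deviations and $c$ their covariance. The left side equals

$$\|\phi(rZ)-\phi(r'Z)\|^2+2\big[F(r^2,r'^2,rr')-F(r^2,r'^2,c)\big].$$

The second term is at most $2\chi(D)(rr'-c)$. Since $Z^2$ increases and $\phi'(vZ)^2$ decreases with $|Z|$, we have $\|Z\phi'(vZ)\|^2\le\chi(v^2)$. So the first term is at most $\chi(D)(r-r')^2$. Adding the two bounds gives (A1).

**Proof of (7).** Put $v(r)=V(f;[s,r])^2$. Superadditivity gives $\|f(r')-f(r)\|^2\le|v(r')-v(r)|$. The Sudakov–Fernique comparison of $\pm f$ with a Brownian motion at time $v(r)$ proves the first bound. The second follows from $(y(r)-y(r'))^2\le y(r)^2-y(r')^2$ for $r\le r'$.

**Proof of (8).** Let $V_z$ be the 2-variation in $\|\cdot\|_z$, so that $V^2\le\mathbb EV_z^2$. We first show

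$$V_z(u;I)\le\min\{V(\eta;I)+2,\ 2|I|\}.\tag{A2}$$

The second bound holds because $\|\dot u\|_z\le2$. For the first, fix $z$ and take an auxiliary Poisson process of intensity $\sigma$. Let $\tau_r$ be its last point in $[s,r]$, or $s$ if there is none. Then

$$u(r)=\mathbb E_\tau\,\eta(\tau_r)+(u(s)-\eta(s))\,y(r)/y(s).$$

Each $\tau$ is nondecreasing, so by convexity the first term has variation at most $V(\eta;I)$. The second has variation at most $2$.

Next, if $\|u\|_z^2\ge D\ge0$ throughout $I$, then

$$V_z(\phi(h);I)\le\sqrt{\chi(D)}\,V_z(u;I)+C_g .\tag{A3}$$

In each increment of $\phi(R\xi y+u)$, change $y$ first and then $u$. The changes of $u$ are controlled by (A1). For the changes of $y$, let $U$ be centred, independent of $\xi$, and of variance at most $1$. Bounding the density of $\xi$ by $1$ gives

$$\|\xi\phi'(r\xi+U)\|^2\le k(r)^2:=\min\Big\{g^2,\ r^{-3}\!\int(v^2+1)\phi'(v)^2dv\Big\}.$$

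Since $Ry$ is monotone, the norms of these changes sum to at most $C_g:=\int_0^\infty k<\infty$. This proves (A3).

Finally, $V(\tilde z)=V(u)$ and $V(\eta)=V(\phi(h))$. So (A2) and (A3) with $D=0$ give (8).

## Appendix B: Stabilisation of the active population

We prove Proposition 3. Fix $0<D<\Delta(B_0)$ with $\chi(D)<2$. Let $\mathcal O$ be the event that the gate is open throughout $I$, so $\frac12-\delta\le\mathbb P(\mathcal O)\le\frac12$. Put

$$X(t)=\int_s^te^{r-t}\eta(r)\,dr,\qquad s'=s+\log\frac{R+1}\delta .$$

On $\mathcal O$, for $t\in[s',T]$, both $\|h(t)-X(t)\|_z$ and $\|u(t)-X(t)\|_z$ are at most $\delta$. Neurons closed throughout $I$ do not move, and $X$ is independent of $z$. Hence, for $t,t'\in[s',T]$,

$$C_\phi(t,t')=B(s)+\tfrac12\mathbb E\,\phi(X(t))\phi(X(t'))+O_g(\delta).\tag{B1}$$

**Claim.** If $\delta$ is small enough, depending only on $g,B_0,D$, then $\|X(t)\|\ge\sqrt D+\delta$ on $I'=[s'+1/\delta,T]$.

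Suppose not, and take counterexamples with $\delta_n\to0$ at times $t_n$. The kernels $\mathbb E\,X(t_n+t)X(t_n+t')$ on $[-1/\delta_n,0]^2$ take values in $[0,1]$ and are 2-Lipschitz in each variable. Along a subsequence they converge locally uniformly to a kernel $Q$, and $B(s)$ converges to some $B\ge B_0$. By (B1),

$$Q(t,t')=\int_{-\infty}^t\!\int_{-\infty}^{t'}e^{r-t+r'-t'}\Big[B+\tfrac12F\big(Q(r,r),Q(r',r'),Q(r,r')\big)\Big]dr'dr .$$

Write $\Delta=\Delta(B)$, $Q_+=\sup Q$ and $Q_-=\inf Q\ge0$. First, $Q_+\le B+\frac12\Phi(Q_+)$, so $Q_+\le\Delta$. The monotonicity of $F$ then gives

$$Q_-\ge B+\tfrac12F(\Delta,\Delta,Q_-)\ge\Delta-\tfrac12\chi(\Delta)(\Delta-Q_-).$$

As $\chi(\Delta)<2$, we get $Q\equiv\Delta>D$. This contradicts $Q(0,0)\le D$ and proves the claim.

If $I'$ is nonempty, apply (A3) on it, with the bound $D$ on $\mathcal O$ and the bound $0$ when the gate changes. When the gate stays closed, the variation is zero. With (A2), this gives

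$$V(\eta;I')\le\sqrt{\tfrac12\chi(D)+g^2\delta}\;\big(V(\eta;I')+2\big)+C_g .$$

The square root is less than $1$ for small $\delta$. Also $V(\eta;I')$ is finite, by (8). So it is bounded by a constant. The rest of $I$ has length $O(\log R)$ and is covered by (8). ∎

## Appendix C: Persistence of the frozen population

Let $\omega$ be a standard Brownian motion. For $r\le r'$ we have $\mathbb E\,y(r)y(r')\ge m(r')$. By Slepian's inequality, for every compact set of times $\Pi$,

$$\mathbb P(x\le-\lambda\text{ on }\Pi)\ge\mathbb P(\omega\le-\lambda\text{ on }m(\Pi)).\tag{C1}$$

We also use the arcsine law

$$\mathbb P(\omega<0\text{ on }[a,a'])=\pi^{-1}\arcsin\sqrt{a/a'}.\tag{C2}$$

### 1. Proof of Proposition 2

Since $\pi^2<10$, (C2) exceeds $1/10$ on $[\frac1{10},1]$. Choose $\beta_0$ with

$$\mathbb P(\omega\le-2\beta_0\text{ on }[\tfrac1{10},1])-\beta_0>\tfrac1{10}.$$

For $t\le T$, quietness and (C1) give

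$$m(t)\ge\mathbb P(\text{closed on }[0,t])\ge\mathbb P(\omega\le-2\beta_0\text{ on }[m(t),1])-\beta_0 .$$

So the continuous function $m$ cannot reach $1/10$. The same display at $t=T$ finishes the proof. ∎

### 2. Proof of Proposition 4

Here $b=0$. Put $q=\mathbb E[\sigma y^2]$, so that $-\dot m=2q\ge2m-1$.

**Step 1: $m>0.145$ on $[0,T]$ if $\varepsilon$ is small.**

Suppose that $m(t)=a:=0.145$. Let $\Pi$ be an independent Poisson process of rate $2$ on $[0,t]$. Then $m(t)=\mathbb P(z\le0\text{ on }\Pi)$. Apply (C1), and use $2\le-\dot m/(m-\frac12)$ while $m>\frac12$. This gives

$$a+\varepsilon\ge\mathbb E\Big[\exp\Big(-\int_{1/2}^1\frac{1\{\omega(v)>-\varepsilon\}}{v-1/2}\,dv\Big);\ \omega\le-\varepsilon\text{ on }[a,\tfrac12]\Big].\tag{C3}$$

As $\varepsilon\downarrow0$, the right side tends to $\mathbb E[e^{-Y};\mathcal S]$, where $Y$ is the integral at $\varepsilon=0$ and $\mathcal S=\{\omega<0\text{ on }[a,\frac12]\}$.

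Put $\theta=\arcsin\sqrt{2a}$, so $\mathbb P(\mathcal S)=\theta/\pi$. For $v>\frac12$, the reflection principle gives

$$\mathbb P(\mathcal S,\ \omega(v)>0)=\mathbb E\big[-\operatorname{sign}\omega(a);\ \omega(\tfrac12)<0<\omega(v)\big]=\frac{\theta-\arcsin\sqrt{a/v}}{2\pi}.$$

By convexity of $\arcsin$, the numerator is at most $(1-(2v)^{-1/2})\tan\theta$. Integrating,

$$\mathbb E[Y\mid\mathcal S]\le\frac{\tan\theta}\theta\,\log\frac{1+\sqrt2}2<0.212,$$

since $0.5686<\theta<0.5687$. Jensen's inequality gives $\mathbb E[e^{-Y};\mathcal S]\ge\frac\theta\pi e^{-0.212}>0.146$. This contradicts (C3) for small $\varepsilon$.

**Step 2: $m(L)\le0.418$ for an absolute $L$ and large $R$.**

In this step $o(1)$ tends to zero as $L,R\to\infty$. Since $\int q\le\frac12$, there is $t_0\in[2,L]$ with $q(t_0)=o(1)$. Suppose that $m(t_0)>0.418$.

By Cauchy–Schwarz, $\mathbb E\,y(t_0)\le\sqrt{m(t_0)/2}+\sqrt{q(t_0)}$. The correlation of $z(0)$ and $z(t_0)$ is at most $\mathbb E\,y(t_0)/\sqrt{m(t_0)}\le2^{-1/2}+o(1)$. Hence

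$$\mathbb P(z(0)>0>z(t_0))\ge\tfrac18-o(1).$$

The curve $h(t)/\|h(t)\|$ in $L^2$, and therefore also $z(t)/\|z(t)\|$, has speed at most

$$\|\dot h+h/2\|/\|h\|\le\tfrac12+e^t/R.$$

Two centred Gaussians at angle $\vartheta$ have signs $(+,-)$ with probability $\vartheta/2\pi$. Summing over finer and finer partitions, for $t\le\pi/2$ the probability that $z$ starts positive and becomes negative by time $t$ is at most $t/4\pi+o(1)$. Therefore

$$\mathbb P\Big(z(t_0)<0,\ \int_0^{t_0}\sigma\ge t\Big)\ge\frac18-\frac t{4\pi}-o(1),$$

and this is trivially true for $t>\pi/2$. Integrating against $2e^{-2t}dt$ gives

$$\mathbb E[1-y(t_0)^2;\,z(t_0)<0]\ge\frac18-\frac1{8\pi}-o(1).$$

Thus $m(t_0)\le q(t_0)+\frac38+\frac1{8\pi}+o(1)<0.415+o(1)$, a contradiction.

**Step 3: more than a fifth of the neurons stay saturated.**

Let $\mathcal E$ be the event that the gate is closed on $[L,T]$. We have $0.145/0.418>\sin^2(\pi/5)$. So for small $\varepsilon$, (C1) and (C2) give $\mathbb P(\mathcal E)\ge p_0$, with an absolute $p_0>\frac15$.

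On $\mathcal E$ we have $y\ge e^{-L}$ throughout $[0,T]$. Hence $\|\phi(h(t))-\operatorname{sign}\xi\|_z\to0$ as $R\to\infty$, uniformly in $t\le T$ and in $T$. In particular $B(t)\ge\frac15$ on $[L,T]$ for large $R$.

**Step 4: the other frozen neurons also contribute.**

Let $\sqrt c$ be the distance in $L^2$ from $0$ to the convex hull of $\{\phi(h(t)):t\le T\}$. Step 3 gives $c>0$. By (3), the distance is the same for $\{\eta(t):t\le T\}$. Normalising the nearest point of the closed hull yields a standard Gaussian $\zeta$ in the closed span of $\eta$, with $\mathbb E\,\zeta\eta(t)\ge\sqrt c$ for all $t\le T$.

Put $w=(\zeta+\sqrt c\,\xi)/\sqrt{1+c}$ and $\lambda=Ry(t)+1-y(t)\ge1$. Then $\|w\|_z=1$, and (5) gives

$$\mathbb E_z[wh(t)]\ge\lambda\sqrt{c/(1+c)},\qquad\|h(t)\|_z\le\lambda .$$

Gaussian integration by parts now yields

$$\mathbb E_z[w\phi(h(t))]=\mathbb E_z[wh(t)]\,\mathbb E_z\phi'(h(t))\ge\sqrt{\frac c{1+c}}\;\mathbb E[Z\phi(\lambda Z)]\ge\gamma\sqrt{\frac c{1+c}},$$

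where $\gamma=\mathbb E[Z\phi(Z)]=gS_2(g)$.

Every convex combination of the $\phi(h(t))$ therefore has squared conditional norm at least $\gamma^2c/(1+c)$, a number at most $\frac12$. On $\mathcal E$ its squared conditional norm is $1-o(1)$. For large $R$ it follows that

$$c\ge\frac15+\frac45\gamma^2\frac c{1+c}.$$

By (D1) below, $\frac45\gamma^2>0.444$ for $g\ge2.5$, and $\frac45\gamma^2>0.469$ for $g\ge3.2$. These force $c>0.302$ and $c>0.311$ respectively. Moreover,

$$\|h(t)\|_z^2\ge R^2y^2+c(1-y)^2\ge\frac{cR^2}{R^2+c}.$$

For large $R$ this is at least $\bar c$, where $\bar c=0.30$ for $g\ge2.5$ and $\bar c=0.31$ for $g\ge3.2$. Combining this with Step 3, on $[L,T]$,

$$B(t)\ge\tfrac15+\tfrac3{10}\Phi(\bar c)=\tfrac12-\tfrac3{10}S_2(g\sqrt{\bar c}).\tag{C4}$$

Take $B_0=\frac15$ for $g\le2.5$, and the right side of (C4) otherwise. The table in Appendix D shows that $B_0>B_c(g)$. ∎

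## Appendix D: The critical bias and the numerical constants

Since $\Phi(a)/a$ is decreasing, $\Delta(B)$ is unique and strictly increasing in $B$. Also $a<B+\frac12\Phi(a)$ exactly when $a<\Delta(B)$.

For $g\le\sqrt2$ put $B_c=0$. Otherwise define $\rho_c$ by $S_4(\rho_c)=2/g^2$, so that $\Delta_c=\rho_c^2/g^2$ solves $\chi(\Delta_c)=2$. Put

$$B_c=\Delta_c-\tfrac12\Phi(\Delta_c)=\tfrac12\Psi(\rho_c),\qquad\Psi(\rho)=\rho^2S_4(\rho)+S_2(\rho)-1 .$$

With $X=\rho Z$, Gaussian integration by parts gives

$$\frac{d\Psi}{d(\rho^2)}=\mathbb E\big[\tanh''(X)\,(X\tanh'(X)-\tanh X)\big]>0 .$$

Thus $\Psi$ increases strictly from $0$ to $\infty$. As $\rho_c$ increases with $g$, this proves (6) and the uniqueness in (4).

For explicit values, insert $1-v\le e^{-v}\le1-v+v^2/2$ into the Gaussian density:

$$0\le\sqrt{2\pi}\,\rho S_k(\rho)-M_0+\frac{M_2}{2\rho^2}\le\frac{M_4}{8\rho^4},\qquad M_j=\int_{\mathbb R}v^j\operatorname{sech}^kv\,dv .\tag{D1}$$

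The triples $(M_0,M_2,M_4)$ are

$$\Big(2,\ \frac{\pi^2}6,\ \frac{7\pi^4}{120}\Big)\ \text{ for }k=2,\qquad\Big(\frac43,\ \frac{\pi^2-6}9,\ \frac{7\pi^4}{180}-\frac{\pi^2}3\Big)\ \text{ for }k=4 .$$

They give $\Psi(3.37)<0.997$ and $\Psi(3.39)>1.004$, together with $S_4(3.37)<0.1557$ and $S_4(3.39)>0.1547$. Hence $3.58<g_*<3.60$.

All bounds in the following table come from (D1). In each row $S_4(\rho)<2/g^2$ throughout the range of $g$, so $B_c\le\frac12\Psi(\rho)$.

| Range of $g$ | $\rho$ | $S_4(\rho)\le$ | $S_2(\rho)\le$ | $B_c\le$ | $g\sqrt{\bar c}\ge$ | $S_2(g\sqrt{\bar c})\le$ | $B_0\ge$ |
|---|---|---|---|---|---|---|---|
| $(0,2.5]$ | 1.6 | 0.31389 | 0.44560 | 0.125 | – | – | 0.200 |
| $(2.5,3.2]$ | 2.67 | 0.19491 | 0.28369 | 0.337 | 1.36 | 0.5172 | 0.344 |
| $(3.2,3.3]$ | 2.842 | 0.18357 | 0.26799 | 0.376 | 1.78 | 0.4060 | 0.378 |

## Appendix E: Derivation of the mean-field theory

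We prove Proposition 1 on a fixed interval $[0,T]$. Uniqueness then joins these solutions into one on $[0,\infty)$. Constants may depend on $g,R,b,T$.

### 1. Uniqueness

For any solution, $\mathbb E\,z(t)z(0)\ge R^2e^{-T}$. Conditioning on very negative or very positive $z(0)$ shows that the gate is always closed, or always open, with positive probability. On these two events $y(t)$ equals $1$ and $e^{-t}$ respectively. Consequently

$$\det\operatorname{Cov}(z(r),z(s))\ge c\,(s-r)^2\tag{E1}$$

for some $c>0$.

Take two solutions, and allow constants to depend on them. Couple them with a common $\xi$. In coupling $0$, all the Gaussian fields are independent. In coupling $n+1$, the pairs $(z,z')$ and $(\eta,\eta')$ are independent and Gaussian, with the second moments that $(h,h')$ and $(\phi(h),\phi(h'))$ have in coupling $n$.

Let $d_n(t)=\sup_{s\le t}\|h(s)-h'(s)\|^2$ in coupling $n$. In coupling $n+1$, let $\mathcal M_s=\{\sigma(s)\ne\sigma'(s)\}$. Subtracting the two equations and conditioning on $z,z'$ gives

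$$d_{n+1}(t)\le C\int_0^td_n(s)\,ds+C\int_0^t\!\int_0^s\mathbb P(\mathcal M_r\cap\mathcal M_s)\,dr\,ds .\tag{E2}$$

Fix $r<s$. Put $\epsilon^2=d_n(s)$, $\Lambda=z'-z$ and $z_\lambda=z+\lambda\Lambda$. On $\mathcal M_r\cap\mathcal M_s$, the affine map

$$(\lambda,\lambda')\mapsto\big(z_\lambda(r)+b(r),\ z_{\lambda'}(s)+b(s)\big)$$

has a zero in $[0,1]^2$, with Jacobian $|\Lambda(r)\Lambda(s)|$. By (E1), its covariance $\Sigma$ satisfies $\sqrt{\det\Sigma}\ge c'(s-r)$ whenever $s-r\ge C\epsilon$.

Let $\mathbf b=(b(r),b(s))$ and $\mu^2=\mathbf b^{\mathsf T}\Sigma^{-1}\mathbf b$. The density of the map's value at zero is $e^{-\mu^2/2}/(2\pi\sqrt{\det\Sigma})$. Given that this value is zero, $|\Lambda(r)\Lambda(s)|$ has mean at most $\epsilon^2(1+\mu^2)$. The expected number of zeros is the integral over $[0,1]^2$ of the density times this conditional mean (the Kac–Rice formula). Therefore

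$$\mathbb P(\mathcal M_r\cap\mathcal M_s)\le C\epsilon^2/(s-r)\qquad\text{for }s-r\ge C\epsilon .$$

The one-dimensional version gives $\mathbb P(\mathcal M_s)\le C\epsilon$, which covers the remaining $r$. So (E2) becomes

$$d_{n+1}(t)\le\int_0^t\Omega(d_n(s))\,ds,\qquad\Omega(d)=Cd\,(1+\log^+(1/d)).$$

The bounded function $d=\limsup_nd_n$ satisfies $d(t)\le\int_0^t\Omega(d(s))\,ds$. Since $\int_{0^+}1/\Omega=\infty$, Osgood's lemma gives $d=0$. The two laws therefore coincide.

### 2. Existence and convergence

Let $\mathbf h^\nu$ solve (1) with $W\mathbf h$ and $J\phi(\mathbf h)$ evaluated at the latest multiple of a mesh size $\nu$. The result quoted in Section VII applies to it. As $N\to\infty$, its empirical averages converge to those of (2)–(3), with gate $\sigma_\alpha$ and with $z,\eta$ sampled on the mesh. Call this the $(\alpha,\nu)$-process.

Write $|\mathbf v|_N=|\mathbf v|/\sqrt N$. Let $\mathbf r(t)$ be the bracket in (1) for $\mathbf h^\nu$. Given the gate field, its limiting coordinate is centred Gaussian with standard deviation at most $R+2$.

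Almost surely, $\|J\|_{\rm op},\|W\|_{\rm op}\le3$ and $|\mathbf h(0)|_N\le2R$ for large $N$. The difference of the two vector fields consists of a Lipschitz term and the gate difference multiplied by $\mathbf r$. Truncating $\mathbf r$ at a level $M\ge1$ and applying Grönwall's inequality gives

$$\sup_{[0,T]}|\mathbf h-\mathbf h^\nu|_N\le e^{C_\alpha M}\Big(\nu+\int_0^T\big|\mathbf r\,1_{\{|\mathbf r|>M\}}\big|_N\,dt\Big).$$

As $N\to\infty$, the integral has limit at most $Ce^{-cM^2}$. For each $\alpha$, we can thus choose $M$ and then $\nu(\alpha)\le1/\alpha$ so that the limiting error is at most $1/\alpha$.

The $(\alpha,\nu(\alpha))$-processes satisfy $\|h(t)-h(s)\|\le(R+2)|t-s|$. Their Gaussian fields are therefore tight in $C[0,T]$. Along any subsequence that converges in law as $\alpha\to\infty$, realise the convergence almost surely.

Since $\operatorname{Var}z(t)\ge R^2e^{-2T}$, the limit satisfies $z(t)+b(t)\ne0$ for almost every $t$. So the gates converge to the binary gate almost everywhere, and $h$ converges uniformly. Conditional Gaussianity bounds all its moments, so (3) passes to the limit.

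Every limit point thus solves (2)–(3). By uniqueness the whole family converges, which proves Proposition 1. ∎
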